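# Small Ball Probabilities and kNN M-Regression for Moving Sums of Random Sinusoids, Uniformly in the Number of Summands

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving sums of $m$ random curves $\sin(Wt)+Vt$ have been used to test k nearest neighbors (kNN) M-regression under quasi-association, with $m$ read as the degree of dependence. We ask what $m$ does to the small ball probability. The slope $V$ is standard normal, the frequency $W$ has a density of type $\exp(-|w|^\nu)$ with $\nu>1$, and curves are compared by the $L^2$ distance between their derivatives, divided by $\sqrt m$. We find the logarithm of the probability of a ball of radius $h$ around a typical curve, with relative error $O(1/\log\log(1/h))$, uniformly in $m$. There are two phase transitions. Between them, for normal frequencies, the Gaussian approximation of this logarithm is wrong by a factor of two. We deduce the logarithmic asymptotics of the pointwise minimax error at typical curves, for Hölder regression operators and independent, symmetric, regular errors, whenever the sample size $n$ satisfies $n/m\to\infty$. The kNN M-estimator attains them.

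**Keywords:** Small ball probability; kNN method; Functional data; M-regression; Moving sums; Minimax rate

**MSC 2020 No.:** 62G08, 62G35, 62R10, 60B12

## 1. Introduction

Rates of convergence in nonparametric functional statistics are expressed through the small ball probability $\varphi_a(h)$ of the regressor. See Ferraty and Vieu (2006) for kernel estimators, Azzedine et al. (2008) for their robust versions, Burba et al. (2009) and Kara et al. (2017) for the kNN method, and Mas (2012) for lower bounds. These rates become explicit only when $\varphi_a$ is known.

Bellatrach et al. (2022) studied the kNN M-estimator for quasi-associated data. To measure the effect of dependence, they took as regressor a moving sum of $m$ independent curves $\sin(Wt)+Vt$ and varied $m$. But $m$ also changes the law of a single curve, and hence $\varphi_a$. What is $\varphi_a$ for these curves, and how much of the effect of $m$ is due to dependence?

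Earlier work concerns the Gaussian case, which corresponds to $m=\infty$. Put $\lambda=\log(1/h)$. For stationary Gaussian processes with spectral density $\exp(-|w|^\nu)$, $\nu>1$, Aurzada et al. (2009) showed that $\log(1/\varphi_0(h))$ has order $\lambda^2/\log\lambda$. Karol' and Nazarov (2014) obtained logarithmic asymptotics in $L^2$ for smooth Gaussian fields. Nearest neighbor methods need balls centered at a typical curve, and Dereich and Lifshits (2005) developed the theory of such balls for Gaussian measures. For random walks, Mogul'skii (1974) showed that the Gaussian formula persists for tubes much wider than one step. We know of no corresponding result for sums of a growing number of analytic random curves. Such sums are common: apart from scaling and the linear term, ours is the imaginary part of an empirical characteristic function.

Our objective is one formula valid for every $m$. It covers frequency densities of type $\exp(-|w|^\nu)$, $\nu>1$, and the normalized semi-metric of Section 2. For normal frequencies and a typical center $a$, it gives

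$$
\log\frac1{\varphi_a(h)}\sim
\begin{cases}
(m+1)\lambda, & m=o(\lambda/\log\lambda),\\[2pt]
x(1-x)\,\lambda^2/\log\lambda, & m\sim x\lambda/\log\lambda,\ 0<x\le 1/2,\\[2pt]
\lambda^2/(4\log\lambda), & \lambda/(2\log\lambda)\le m\le \exp(\lambda^{o(1)}),\\[2pt]
\lambda^2/((4-2\beta)\log\lambda), & \log m\sim\lambda^{\beta},\ 0<\beta<1,\\[2pt]
\lambda^2/(2\log\lambda), & \log m\ge\lambda^{1-o(1)}.
\end{cases}
$$

The first transition occurs when the resolution $h$ stops revealing all $m+1$ parameters of the curve. The second occurs much later. The high Taylor coefficients of the Gaussian limit come from very large frequencies, and $m$ draws contain only frequencies up to order $\sqrt{\log m}$. In regression, under the hypotheses of Section 3, dependence leaves the leading term of the logarithmic rate unchanged when $m=n^{o(1)}$, whereas the geometry of the curves changes it already for fixed $m$.

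We borrow three ideas. Covering entire functions through their Taylor coefficients goes back to Kolmogorov and Tikhomirov (1959). Controlling moments by sign changes and interpolation is classical (Karlin and Studden (1966)), and Wu and Yang (2020) use related moment comparisons for mixtures. The passage to large $m$ uses a density inequality of Bobkov and Chistyakov (2014).

Section 2 describes the model and Section 3 lists the hypotheses. Section 4 contains the results and their proofs, with small balls in Subsection 4.1 and regression in Subsection 4.2. Section 5 returns to the simulation design.

## 2. The moving sum model

For $m\ge1$ and $t\in[0,\pi/2]$, let

$$
Z_k(t)=\sin(W_kt)+V_kt,\qquad A_i=\sum_{k=i+1}^{i+m}Z_k .
$$

We write $A=Z_1+\dots+Z_m$ for a generic curve. With $\|\cdot\|$ the norm of $L^2[0,\pi/2]$, put

$$
d_m(a,b)=m^{-1/2}\|a'-b'\|,\qquad \varphi_a(h)=\mathbb P\big(d_m(A,a)\le h\big).
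$$

This is the semi-metric of Bellatrach et al. (2022), divided by $\sqrt m$. The division fixes the spread of the curves and does not change their nearest neighbors. The random variable $\varphi_A(h)$ is the function $a\mapsto\varphi_a(h)$ evaluated at $a=A$.

### 2.1. The kNN M-estimator

We observe $A_i$ and $B_i=\vartheta(A_i)+\epsilon_i$ for $1\le i\le n$. Let $E_k$ be the $k$-th smallest of the distances $d_m(A_i,a)$. Given a kernel $L$ and a score $\psi$, the estimator $\tilde\vartheta_k(a)$ is the root $y$ of

$$
\sum_{i=1}^n L\big(d_m(A_i,a)/E_k\big)\,\psi(B_i-y)=0 .
$$

## 3. Hypotheses and notations

Fix $\nu>1$, $c_0\ge1$ and $\varpi\in(0,1]$.

**(H1)** All the $W_k$ and $V_k$ are independent. The $V_k$ are standard normal, and the $W_k$ have a common density $f$ with
$$c_0^{-1}e^{-c_0|w|^\nu}\le f(w)\le c_0e^{-|w|^\nu/c_0},\qquad w\in\mathbb R.$$

**(H2)** The operator $\vartheta$ belongs to the class $\Theta$ defined by $|\vartheta(a)-\vartheta(b)|\le d_m(a,b)^\varpi$.

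**(H3)** The $\epsilon_i$ are i.i.d. and independent of the curves. They have a fixed even density $g$ with $\int(\sqrt{g(y-x)}-\sqrt{g(y)})^2dy\le c_0x^2$ for all $x$.

**(H4)** The score $\psi$ is odd, continuous, strictly increasing and bounded by $c_0$, and $\mathbb E\psi(\epsilon_1+x)\ge x/c_0$ for $0\le x\le1$.

**(H5)** The kernel satisfies $c_0^{-1}\mathbb 1_{[0,1]}\le L\le c_0\mathbb 1_{[0,1]}$.

The positive constants $C$ and $c$, and those implied by $O$ and $\asymp$, depend only on $\nu,c_0,\varpi$. In particular, they never depend on $m$.

For integers $1\le N\le m+1$ and for $\lambda\ge0$, define

$$
R_N=\Big(\min\Big\{N,\ 1+\log\frac{m+1}N\Big\}\Big)^{1/\nu},\qquad G_m(N)=N^2\log\frac N{R_N},
$$

$$
\Phi_m(\lambda)=\max_{1\le N\le m+1}\{N\lambda-G_m(N)\}.
$$

Since $1\le R_N\le N^{1/\nu}$,

$$
(1-1/\nu)N^2\log N\le G_m(N)\le N^2\log N. \tag{1}
$$

**Remark 3.1.** Normal frequencies satisfy (H1) with $\nu=2$. Hypothesis (H3) allows Cauchy and symmetrically contaminated normal errors, and (H4) holds for $\psi(x)=x/\sqrt{1+x^2}$. Hypothesis (H5) is the two-sided kernel bound in the theory of Bellatrach et al. (2022), up to scale. It excludes the quadratic kernel of their simulations. Under (H1), (H4) and (H5), the estimator exists and is unique almost surely.

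## 4. Results

### 4.1. Small ball probabilities

**Theorem 4.1.** *Under (H1), there are $C$ and $h_0>0$, depending only on $\nu$ and $c_0$, such that for all $m\ge1$ and all $h=e^{-\lambda}<h_0$,*

$$
\mathbb P\left(\Big|\log\frac1{\varphi_A(h)}-\Phi_m(\lambda)\Big|>\frac{C\,\Phi_m(\lambda)}{\log\lambda}\right)\le e^{-\lambda/\log\lambda}.
$$

**Proof:**

Throughout, $h$ is small enough, independently of $m$. Put

$$
J=\Big\lceil\frac{2\nu}{\nu-1}\,\frac{\lambda}{\log\lambda}\Big\rceil,\quad M=\min(m+1,J),\quad R=R_M,\quad s=\log\frac MR,\quad \Psi=\sum_{j=0}^{M-1}(\lambda-2js)_+ .
$$

Then $s\ge0$ and

$$
(1-1/\nu)J\log J\ge 3\lambda/2. \tag{2}
$$

We work with the expansion

$$
\frac{A'(t)}{\sqrt m}=\sum_{j\ge0}(-1)^jX_j\frac{t^{2j}}{(2j)!},\qquad X_0=\frac1{\sqrt m}\sum_{k=1}^m(W_k+V_k),\quad X_j=\frac1{\sqrt m}\sum_{k=1}^mW_k^{2j+1}\ \ (j\ge1).
$$

By (H1), $\mathbb E|W_1|^q\le(Cq)^{q/\nu}$ for $q\ge1$. Hence, with $0^0=1$,

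$$
\operatorname{Var}X_j\le C^{j+1}j^{4j/\nu}. \tag{3}
$$

Let $\mathcal T$ be the event that $|X_j-\mathbb EX_j|\le e^j(\operatorname{Var}X_j)^{1/2}$ for all $j\ge J$. Chebyshev's inequality gives $\mathbb P(\mathcal T^c)\le e^{-J}$. If $X$ and $\tilde X$ come from two outcomes in $\mathcal T$, then (2) and (3) give

$$
\sum_{j\ge J}|X_j-\tilde X_j|\frac{(\pi/2)^{2j}}{(2j)!}\le\sum_{j\ge J}\big(Cj^{-2(1-1/\nu)}\big)^j\le h^{3/2}. \tag{4}
$$

Propositions 4.1 and 4.2 below show that $|\log(1/\varphi_A(h))-\Psi|\le CMJ$ outside an event of probability $Ce^{-J}$. Lemma 4.1 shows that $\Psi=\Phi_m(\lambda)+O(MJ)$ and $MJ\le C\Phi_m(\lambda)/\log\lambda$. Since $J\ge2\lambda/\log\lambda$, the theorem follows. ∎

**Lemma 4.1.** *The maximum defining $\Phi_m(\lambda)$ is attained at some $N\le M$. Moreover,*

$$
\Phi_m(\lambda)=\max_{1\le N\le M}(N\lambda-sN^2)+O(M^2)=\Psi+O(M^2),\qquad \Phi_m(\lambda)\asymp M\lambda .
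$$

**Proof:**

By (1) and (2), the terms with $N>J$ are negative, while the term $N=1$ equals $\lambda$. This proves the first assertion and the bound $\Phi_m(\lambda)\le M\lambda$. The choice $N=\min(m+1,\lfloor\lambda/(2\log\lambda)\rfloor)$ gives $\Phi_m(\lambda)\ge N\lambda/2\ge cM\lambda$.

For $N\le M$ we have $N/M\le(R_N/R)^\nu\le1+\log(M/N)\le M/N$. Therefore
$$|G_m(N)-sN^2|\le2N^2\log(M/N)\le M^2.$$
Finally, $\Psi=\max_{1\le N\le M}(N\lambda-sN^2+sN)$ and $0\le sN\le M^2$. ∎

**Proposition 4.1.** *Under (H1), $\varphi_A(h)\le\exp(-\Psi+CMJ)$ with probability at least $1-Ce^{-J}$.*

**Proof:**

Project $A'/\sqrt m$ orthogonally onto the span of $1,t^2,\dots,t^{2J-2}$. Let $U\in\mathbb R^J$ be the coordinates of the projection in an orthonormal basis. Partition $\mathbb R^J$ into half-open cubes $Q$ of side $h$. Let $Q^+$ be the union of the $3^J$ cubes equal or adjacent to $Q$. Write $\mu$ for the law of $U$ and $Q_U$ for the cube containing $U$. Then

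$$
\varphi_A(h)\le\mu(Q_U^+),\qquad \mathbb E\frac{\mu(Q_U^+)}{\mu(Q_U)}\le\sum_Q\mu(Q^+)\le3^J .
$$

For any event $\mathcal G$, the cubes with $\mu(Q)>2\mathbb P(U\in Q,\mathcal G)$ have total mass at most $2\mathbb P(\mathcal G^c)$. So, outside an event of probability $e^{-J}+2\mathbb P(\mathcal G^c)$,

$$
\varphi_A(h)\le2(3e)^J\sup_Q\mathbb P(U\in Q,\mathcal G). \tag{5}
$$

Let $N$ be the number of positive terms in $\Psi$, so that $\Psi=N\lambda-sN(N-1)$. Take $\mathcal G=\mathcal T\cap\mathcal D$, where $\mathcal D$ is the event of Lemma 4.2 below.

Consider two outcomes in $\mathcal T$ with $U$ in the same cube. By (4), the polynomial $\sum_{j<J}(-1)^j(X_j-\tilde X_j)t^{2j}/(2j)!$ has norm at most $(\sqrt J+1)h$. The coefficients of a polynomial of degree at most $2J$ are bounded by $C^J$ times its norm, as an expansion in Legendre polynomials on $[0,\pi/2]$ shows. Since $(2j)!\le4^JM^{2j}$ for $j<M$, we obtain
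$$|X_j-\tilde X_j|\le C^JhM^{2j},\qquad j<M.$$

Thus $\{U\in Q\}\cap\mathcal T$ confines $(X_0,\dots,X_{N-1})$ to a box of volume at most $C^{NJ}h^NM^{N(N-1)}$. Lemma 4.2 now gives

$$
\mathbb P(U\in Q,\mathcal G)\le C^{NJ}h^N(M/R)^{N(N-1)}=C^{NJ}e^{-\Psi}.
$$

Substitution in (5) finishes the proof. ∎

**Lemma 4.2.** *Assume (H1) and let $1\le N\le M$. On a possibly enlarged probability space, there is an event $\mathcal D$ with $\mathbb P(\mathcal D^c)\le3e^{-J}$ such that, for every Borel set $E\subset\mathbb R^N$,*

$$
\mathbb P\big((X_0,\dots,X_{N-1})\in E,\ \mathcal D\big)\le C^{NJ}R^{-N(N-1)}\operatorname{vol}(E).
$$

**Proof:**

Our event will not involve the $V_k$. Given all the other variables, $X_0$ is normal with variance one. It is therefore enough to treat $(X_1,\dots,X_p)$, where $p=N-1\ge1$.

For $w\in\mathbb R^p$, and with $w_0=0$, put

$$
F(w)=\Big(\sum_{k=1}^pw_k^{2j+1}\Big)_{1\le j\le p},\qquad D(w)=\prod_{0\le i<k\le p}|w_k^2-w_i^2| .
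$$

The function $D$ is homogeneous of degree $N(N-1)$. By Vandermonde's formula, the absolute Jacobian of $F$ is $D(w)\prod_{j=1}^p(2j+1)$. By Bézout's theorem, each point has at most $\prod_{j=1}^p(2j+1)$ preimages with nonzero Jacobian. So, if a random vector $w$ has density at most $K_0$, the change of variables formula gives

$$
\mathbb P\big(F(w)\in E,\ D(w)\ge D_0\big)\le K_0D_0^{-1}\operatorname{vol}(E). \tag{6}
$$

Suppose next that the $w_k$ are independent with densities bounded by $c_0$. The Cauchy–Schwarz inequality gives $\sup_y\mathbb E|w_k^2-y^2|^{-1/4}\le C$. Integrate successively over $w_p,\dots,w_1$, each time applying Hölder's inequality to at most $N$ factors. This yields $\mathbb E D(w)^{-1/(4N)}\le C^N$. Hence, for a suitable constant $C_1$,

$$
\mathbb P\big(D(w)<e^{-C_1NJ}\big)\le e^{-J}. \tag{7}
$$

Let $C_2\ge1$ be a constant, chosen below.

*Case $m\le C_2J$.* Here $R\le C$ and $p\le m$. Take $\mathcal D=\{D(W_1,\dots,W_p)\ge e^{-C_1NJ}\}$ and condition on the other frequencies. By (6), the density on $\mathcal D$ is at most $m^{p/2}c_0^pe^{C_1NJ}\le C^{NJ}$. This suffices because $R\le C$.

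*Case $m>C_2J$.* Here $M=J$. Let $b=(2c_0)^{-1/\nu}$. By (H1), $f$ dominates $\eta$ times the uniform density on $[-bR,bR]$, where $\eta=(2b/c_0)e^{-R^\nu/2}$. We may thus mark the indices independently with probability $\eta$, in such a way that marked frequencies are uniform on this interval. The definition of $R$ gives

$$
\eta\ge ce^{-J/2},\qquad \eta m\ge c\sqrt{mJ}\ge8J,
$$

where the last inequality holds once $C_2$ is large.

By Chernoff's bound, at least $\eta m/2$ indices are marked, except with probability $e^{-J}$. From the first marked indices, form $K=\lfloor\eta m/(2N)\rfloor\ge\eta m/(4N)$ disjoint blocks of $p$ frequencies. Call a block $w$ good if $D(w/(bR))\ge e^{-C_1NJ}$. By (7) and Markov's inequality, at least $K/2$ blocks are good, except with probability $2e^{-J}$. Let $\mathcal D$ be the event that both counts are as stated.

Condition on the marks, on which blocks are good, and on all frequencies outside the good blocks. The good blocks remain independent. By (6), each of their images under $F$ has density at most $C^{NJ}R^{-N(N-1)}$.

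Bobkov and Chistyakov (2014) proved that independent random vectors in $\mathbb R^p$ satisfy

$$
\mathsf M(Y_1+\dots+Y_q)^{-2/p}\ge e^{-1}\sum_{i=1}^q\mathsf M(Y_i)^{-2/p},
$$

where $\mathsf M$ is the essential supremum of the density. Summing over the good blocks and dividing by $\sqrt m$ therefore multiplies our density bound by at most
$$(2em/K)^{p/2}\le(CN/\eta)^{p/2}\le C^{NJ}.$$
This proves the lemma. ∎

**Proposition 4.2.** *Under (H1), $\varphi_A(h)\ge\exp(-\Psi-CMJ)$ with probability at least $1-Ce^{-J}$.*

**Proof:**

If $M=J$, let $\mathcal K=\mathcal T$. If $M=m+1<J$, let $\mathcal K=\{\max_{k\le m}|W_k|\le J\}$. In both cases $\mathbb P(\mathcal K^c)\le e^{-J}$, in the second because $\nu>1$.

Put $\delta_j=e^{-11J}hM^{2j}$. Suppose that two outcomes in $\mathcal K$ satisfy $|X_j-\tilde X_j|\le\delta_j$ for all $j<M$. We claim that their curves are within distance $h$.

- If $M=J$, then (4) bounds the supremum of $|A'-\tilde A'|/\sqrt m$ by $he^{-11J+\pi M/2}+h^{3/2}$.
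- If $M<J$, then Lemma 4.3 below, with $\varrho=J$, bounds it by $he^{-11J+5J+5M}$.

Both bounds are below $h/2$, which proves the claim.

By Lemma 4.4 below, $(X_j)_{j<M}$ lies in one of $e^{CMJ}$ fixed boxes with sides $e^{CJ}R^{2j}$, except with probability $2e^{-J}$. Cut these boxes into cells with sides at most $\delta_j$. The number $\mathcal N$ of cells satisfies

$$
\mathcal N\le e^{CMJ}\prod_{j<M}\big(1+e^{CJ}e^{\lambda-2js}\big)\le e^{\Psi+CMJ}.
$$

We have thus split an event of probability at least $1-3e^{-J}$ into at most $\mathcal N$ classes of $d_m$-diameter at most $h$. On each class, $\varphi_A(h)$ is at least the probability of that class. The classes of probability below $e^{-J}/\mathcal N$ have total probability at most $e^{-J}$. ∎

The next lemma says that $m$ power sums control all the others, with a linear bound and with no separation condition on the frequencies.

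**Lemma 4.3.** *Let $w,\tilde w\in[-\varrho,\varrho]^m$ and $\Delta_j=\sum_{k=1}^m(w_k^{2j+1}-\tilde w_k^{2j+1})$. Then*

$$
\sum_{j\ge1}\frac{(\pi/2)^{2j}|\Delta_j|}{(2j)!}\le e^{5\varrho}\sum_{i=1}^m\frac{25^i|\Delta_i|}{(2i)!}.
$$

**Proof:**

For $u>0$, put

$$
H(u)=\sum_{k=1}^m\big(\operatorname{sgn}(w_k)\mathbb 1_{\{u<|w_k|\}}-\operatorname{sgn}(\tilde w_k)\mathbb 1_{\{u<|\tilde w_k|\}}\big).
$$

Then $\Delta_j=(2j+1)\int_0^\varrho u^{2j}H(u)\,du$, and we may assume that $H\not\equiv0$. The function $H$ is integer valued, has total variation at most $2m$, and vanishes for large $u$. Each change of sign uses at least two units of variation, and the final return to zero uses at least one. So $H$ has $q\le m-1$ changes of sign.

Let $\sigma$ be the image of $u^2H(u)\,du$ under $x=u^2$. Its moments are $\sigma_i=\Delta_{i+1}/(2i+3)$, $i\ge0$. Choose $y_1,\dots,y_q\in[0,\varrho^2]$ at its changes of sign, and put $P_l(x)=\prod_{i\le l}(x-y_i)$. The measure $P_q\sigma$ has constant sign, so
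$$\int|P_q|\,d|\sigma|=\Big|\int P_q\,d\sigma\Big|.$$

For $r\ge q$, Newton's interpolation formula reads
$$x^r=\sum_{l<q}\alpha_lP_l(x)+\alpha_q(x)P_q(x).$$
Here $\alpha_l$ is a divided difference of order $l$ of $x^r$, so $|\alpha_l|\le\binom rl\varrho^{2(r-l)}$ on $[0,\varrho^2]$. The coefficient of $x^i$ in $P_l$ has modulus at most $\binom li\varrho^{2(l-i)}$. Integrating against $\sigma$, we get

$$
|\sigma_r|\le\sum_{l\le q}\binom rl\varrho^{2(r-l)}\Big|\int P_l\,d\sigma\Big|\le3^r\max_{i\le q}\varrho^{2(r-i)}|\sigma_i| .
$$

Hence $|\Delta_j|\le9^j\max_{1\le i\le m}\varrho^{2(j-i)}|\Delta_i|$ for $j>m$. Since $9(\pi/2)^2\le25$ and $(2j)!\ge(2i)!\,(2j-2i)!$,

$$
\frac{(\pi/2)^{2j}|\Delta_j|}{(2j)!}\le\sum_{i=1}^{\min(j,m)}\frac{25^i|\Delta_i|}{(2i)!}\,\frac{(5\varrho)^{2(j-i)}}{(2j-2i)!}.
$$

For $j\le m$ this inequality follows from the term $i=j$ alone. Summing over $j$ proves the lemma. ∎

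**Lemma 4.4.** *Under (H1), there are at most $e^{CMJ}$ deterministic boxes, with sides $e^{CJ}R^{2j}$ for $0\le j<M$, whose union contains $(X_j)_{j<M}$ with probability at least $1-2e^{-J}$.*

**Proof:**

If $R^\nu=J$, then (3) gives $\operatorname{Var}X_j\le C^JR^{4j}$ for $j<M$. One box suffices, by Chebyshev's inequality. The same argument handles $X_0$ in every case.

Otherwise $R^\nu=1+\log((m+1)/M)\le J$, so $m\le e^{2J}$ and $me^{-R^\nu}\le M$. By (H1), we can take $\tau=CR\ge1$ such that $e\,\mathbb E[|W_1|\mathbb 1_{\{|W_1|\ge\tau\}}]\le e^{-R^\nu}$. Put

$$
\xi=\sum_{k=1}^m\mathbb 1_{\{|W_k|\ge\tau\}}\Big(1+\log\frac{|W_k|}\tau\Big),\qquad z_k=\operatorname{sgn}(W_k)\big\lfloor(|W_k|/\tau)^{2M}\big\rfloor .
$$

Then $\mathbb Ee^\xi\le(1+e^{-R^\nu})^m\le e^M$, so $\mathbb P(\xi>2J)\le e^{-J}$.

List the nonzero $z_k$ in order, without recording their indices. If $\xi\le2J$, the entries of the list satisfy $\sum(1+\log|z|)\le4MJ$. The number of such lists is at most

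$$
e^{8MJ}\sum_{q\ge0}\Big(\sum_{z\ne0}e^{-2}z^{-2}\Big)^q\le2e^{8MJ}.
$$

For $1\le j<M$, the map $x\mapsto x^{(2j+1)/(2M)}$ is subadditive on $[0,\infty)$. Hence, for every $k$,

$$
\Big|W_k^{2j+1}-\tau^{2j+1}\operatorname{sgn}(z_k)|z_k|^{(2j+1)/(2M)}\Big|\le\tau^{2j+1}.
$$

The list therefore determines $X_j$ to within $\sqrt m\,\tau^{2j+1}\le e^{CJ}R^{2j}$. ∎

For $m=\infty$, let $A'$ be the centered Gaussian element of $L^2$ with the covariance of $Z_1'$. Put $d_\infty(a,b)=\|a'-b'\|$ and $R_N=N^{1/\nu}$.

**Corollary 4.1.** *Under (H1), Theorem 4.1 also holds for $m=\infty$. Moreover, let $\lambda\to\infty$, let $m$ depend on $\lambda$, and put $\bar\lambda=\lambda/\log\lambda$.*

1. *If $m=o(\bar\lambda)$, then $\Phi_m(\lambda)\sim(m+1)\lambda$.*
2. *If $m/\bar\lambda\to x\in(0,1/2]$, then $\Phi_m(\lambda)\sim x(1-x)\lambda^2/\log\lambda$.*
3. *If $\liminf m/\bar\lambda\ge1/2$ and $\min(1,\log\log m/\log\lambda)\to\beta$, then*
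$$\Phi_m(\lambda)\sim\frac{\lambda^2}{4(1-\beta/\nu)\log\lambda}.$$

*In particular, $\Phi_m(\lambda)\sim\Phi_\infty(\lambda)$ if and only if $\log m\ge\lambda^{1-o(1)}$.*

**Proof:**

By the central limit theorem in $L^2$, the law $\mu_m$ of $(A'-\mathbb EA')/\sqrt m$ converges weakly to the Gaussian law $\mu_\infty$. Choose $Y_m\sim\mu_m$ with $Y_m\to Y_\infty$ almost surely. For closed balls, the portmanteau theorem gives

$$
\limsup_m\mu_m(\mathcal B(Y_m,h))\le\mu_\infty(\mathcal B(Y_\infty,h))\le\liminf_m\mu_m(\mathcal B(Y_m,2h)).
$$

With probability at least $1-Ce^{-J}$, the estimates proved above hold at both radii for infinitely many $m$. For fixed $\lambda$, Lemma 4.1 gives $\Phi_m(\lambda)=\Phi_\infty(\lambda)$ for large $m$. It also gives

$$
0\le\Phi_m(\lambda)-\Phi_m(\lambda-\log2)\le M. \tag{8}
$$

This proves the case $m=\infty$.

Statement 1 follows from (1). For the other two we use Lemma 4.1. In statement 2, $s\sim\log\lambda$, and the maximum of $N\lambda-sN^2$ is attained at $N\sim m$. In statement 3, $s\sim(1-\beta/\nu)\log\lambda$, and it is attained at $N\sim\lambda/(2s)$. The last assertion follows by passing to subsequences. ∎

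For fixed $m$ there is an exact equivalent. It shows that hypothesis (H1) of Bellatrach et al. (2022) holds for these curves at almost every center, with $\chi_a(p)=p^{m+1}$.

**Proposition 4.3.** *Under (H1), for fixed finite $m$, the ratio $\varphi_A(h)/h^{m+1}$ converges almost surely to a finite positive limit as $h\to0$.*

**Proof:**

Write $A'=\Gamma(v,w):=v+\sum_kw_k\cos(w_kt)$. The parameter $(v,w)\in\mathbb R^{m+1}$ has a positive density, symmetric in the $w_k$. Almost surely it is a Lebesgue point of this density, and the $|w_k|$ are distinct and nonzero.

Suppose that $\Gamma(v^r,w^r)\to\Gamma(v,w)$ in $L^2$. Pass to a subsequence along which each $w^r_k$ has a limit $w_k^*\in[-\infty,\infty]$. The differential operator
$$\partial_t\prod_k\frac{\partial_t^2+(w_k^r)^2}{1+(w_k^r)^2}$$
annihilates $\Gamma(v^r,w^r)$. Passing to the limit in the sense of distributions, we find that $\partial_t\prod(\partial_t^2+(w_k^*)^2)$ annihilates $\Gamma(v,w)$, where the product runs over the finite limits.

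So all $m$ limits are finite, and the $|w_k^*|$ are a permutation of the $|w_k|$. Linear independence of $1$ and the cosines then identifies the signs and gives $v^r\to v$.

The preimage of the ball therefore shrinks to the $m!$ points obtained by permuting $w$. At each of them, the partial derivatives $1$ and $\cos(w_kt)-w_kt\sin(w_kt)$ of $\Gamma$ are linearly independent. Near that point, the preimage lies between two dilates, by factors $(1\pm o(1))h$, of a fixed ellipsoid in $\mathbb R^{m+1}$. Integrating the density gives the result. ∎

**Remark 4.1.** The restriction to typical centers is necessary. For fixed $m$, forcing every $|W_k|$ to be at most a small multiple of $h^{1/3}$, and $|X_0|$ to be at most $h/4$, shows that $\liminf_{h\to0}\varphi_0(h)/h^{1+m/3}>0$.

### 4.2. Rates of convergence

Let $m=m_n$ be finite, and put

$$
T=\log\frac nm,\qquad \lambda_n=\min_{1\le N\le m+1}\frac{T+G_m(N)}{N+2\varpi},\qquad k_n^1=e^{2\varpi\lambda_n},\qquad k_n^2=k_n^1e^{T/\log T}.
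$$

**Theorem 4.2.** *Assume (H1)–(H5) and $n/m\to\infty$. There are a constant $C$ and sets $S_n$ of curves with $\mathbb P(A\in S_n)\to1$ such that*

$$
\sup_{a\in S_n}\sup_{\vartheta\in\Theta}\mathbb P\Big(\max_{k_n^1\le k\le k_n^2}|\tilde\vartheta_k(a)-\vartheta(a)|>e^{-\varpi\lambda_n(1-C/\log T)}\Big)\to0, \tag{9}
$$

*and, with the infimum taken over all estimators $\hat\vartheta$,*

$$
\liminf_{n\to\infty}\ \inf_{a\in S_n}\inf_{\hat\vartheta}\sup_{\vartheta\in\Theta}\mathbb P\Big(|\hat\vartheta-\vartheta(a)|\ge e^{-\varpi\lambda_n(1+C/\log T)}\Big)\ge\frac12 . \tag{10}
$$

*If the $A_i$ are replaced by independent copies of $A$, the same statements hold with $T=\log n$.*

**Proof:**

By its definition, $\lambda_n$ solves $\Phi_m(\lambda_n)+2\varpi\lambda_n=T$. Since $\lambda\le\Phi_m(\lambda)\le C(1+\lambda^2)$, we have $\Phi_m(\lambda_n)\ge T/3$ and $c\sqrt T\le\lambda_n\le T$.

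Let $\delta=C_*/\log T$, where $C_*$ is a large constant, and put
$$h_1=e^{-(1-\delta)\lambda_n},\qquad h_2=e^{-(1+\delta)\lambda_n}.$$
The function $\Phi_m$ is convex and vanishes at $0$. Hence

$$
\Phi_m((1-\delta)\lambda_n)\le\Phi_m(\lambda_n)-\delta T/3,\qquad \Phi_m((1+\delta)\lambda_n)\ge\Phi_m(\lambda_n)+\delta T/3 .
$$

Let $S_n$ be the set of centers at which the estimate of Theorem 4.1 holds for the radii $h_1$ and $2h_2$. By Lemma 4.1 and (8), the errors are at most $CT/\log T$ for large $n$, with $C$ independent of $C_*$. So, if $C_*$ is large, every $a\in S_n$ satisfies

$$
e^T\varphi_a(h_1)\ge k_n^2e^{T/\log T},\qquad e^T\varphi_a(2h_2)\le k_n^1e^{-\delta T/4}. \tag{11}
$$

Since $\lambda_n/\log T\to\infty$, statement (9) follows from Lemma 4.5.

For (10) we use Le Cam's two-point method. The operators $\vartheta_\pm=\pm(h_2-d_m(\cdot,a))_+^\varpi$ belong to $\Theta$ and differ by $2h_2^\varpi$ at $a$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the data. Under one of the two operators, any estimator errs by at least $h_2^\varpi$ with probability at least $(1-\mathrm{TV})/2$. Lemma 4.6 completes the proof. ∎

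**Lemma 4.5.** *Under the hypotheses of Theorem 4.2, $\max_{k_n^1\le k\le k_n^2}|\tilde\vartheta_k(a)-\vartheta(a)|\le2h_1^\varpi$ with probability tending to one, uniformly in $a\in S_n$ and $\vartheta\in\Theta$.*

**Proof:**

The sample contains at least $e^T$ independent curves. For moving sums, these are $A_1,A_{1+m},A_{1+2m},\dots$. By (11) and Chernoff's bound, with probability tending to one we have $E_k\le h_1$ for all $k\le k_n^2$.

Condition on such curves, and put $x=h_1^\varpi$ and $L_i=L(d_m(A_i,a)/E_k)$. If $\tilde\vartheta_k(a)>\vartheta(a)+2x$, then (H2) and the monotonicity of $\psi$ give $\sum_iL_i\psi(\epsilon_i-x)\ge0$.

By symmetry and (H4), $\mathbb E\psi(\epsilon_i-x)\le-x/c_0$. At least $k$ of the $L_i$ are nonzero, and these lie in $[c_0^{-1},c_0]$. Hoeffding's inequality therefore bounds the probability by $e^{-ckx^2}$. The lower deviation is treated in the same way.

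Summing over $k\ge k_n^1$ gives at most
$$Cx^{-2}\exp(-ck_n^1x^2)\le C\exp\big(2\lambda_n-ce^{2\varpi\delta\lambda_n}\big).$$
This tends to zero because $\delta\lambda_n\ge c\lambda_n/\log\lambda_n$. ∎

**Lemma 4.6.** *Under the hypotheses of Theorem 4.2, $\mathrm{TV}\to0$ uniformly in $a\in S_n$.*

**Proof:**

Condition on the curves and apply (H3). The squared Hellinger distance between the two laws is at most
$$Cn\varphi_a(h_2)h_2^{2\varpi}\le Cne^{-T}e^{-\delta T/4},$$
by (11). This tends to zero for independent curves, and for moving sums with $m\le T$.

Now consider moving sums with $m>T$. Lemma 4.1 gives $\lambda_n\le C\sqrt{T\log T}=o(\delta T)$. It is enough to show that, with probability tending to one, no $A_i$ is within $h_2$ of $a$, since the two models then produce the same data.

Cut the sample into blocks of $\ell=\lceil mh_2^4\rceil\le m$ consecutive indices, the last one possibly shorter. There are at most $2e^Th_2^{-4}$ blocks. Within a block, the increments $A_{i+1}-A_i=Z_{i+m+1}-Z_{i+1}$ are independent and symmetric.

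We have $|Z_k'(t)|\le|W_k|+|V_k|$, which has an exponential moment. So, at each $t$, the derivative of a sum of $q$ increments has $L^p(\mathbb P)$ norm at most $Cp\sqrt q$ for all $p\ge2$. Minkowski's inequality gives the same bound for its $L^2[0,\pi/2]$ norm. That norm therefore exceeds $y\sqrt q$ with probability at most $Ce^{-cy}$.

Here $q\le\ell-1\le mh_2^4$. By Lévy's maximal inequality, all curves of a block lie within $h_2$ of the first one, except with probability $Ce^{-c/h_2}$. The probability that some $A_i$ is within $h_2$ of $a$ is thus at most

$$
2e^Th_2^{-4}\big(\varphi_a(2h_2)+Ce^{-c/h_2}\big)\le e^{C\lambda_n-\delta T/4}+\exp\big(CT-ce^{\lambda_n}\big).
$$

Both terms tend to zero. ∎

**Corollary 4.2.** *Put $u_n=\sqrt{\log n\,\log\log n}$ and $v_n=\sqrt{\log n/\log\log n}$. For moving sums, the exponent in Theorem 4.2 behaves as follows.*

1. *If $m=o(v_n)$, then $\lambda_n\sim\log n/(m+1+2\varpi)$.*
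2. *If $m/v_n\to x\in(0,\sqrt2]$, then $\lambda_n\sim(1/x+x/2)\,u_n$.*
3. *If $\liminf m/v_n\ge\sqrt2$, $\min(1/2,\log\log m/\log\log n)\to b$ and $\log m/\log n\to\gamma<1$, then*
$$\lambda_n\sim\sqrt{(2-4b/\nu)(1-\gamma)}\;u_n .$$

*For independent copies of $A$, the same formulas hold without the factor $1-\gamma$.*

**Proof:**

In statement 1, $T\sim\log n$, and (1) gives $G_m(N)=o(T)$ uniformly in $N\le m+1$.

In statements 2 and 3, (1) shows that the minimizing $N$ has order $v_n$. For $N=yv_n$, locally uniformly in $y>0$,

$$
\frac{T+G_m(N)}{N+2\varpi}\sim\Big(\frac{1-\gamma}y+\Big(\frac12-\frac b\nu\Big)y\Big)u_n ,
$$

with $b=\gamma=0$ in statement 2. It remains to minimize over $y\le(m+1)/v_n$. The minimum is at $y=x$ in statement 2. In statement 3 the unconstrained minimizer is asymptotically admissible: it equals $\sqrt2$ if $b=0$, and $m/v_n\to\infty$ if $b>0$. ∎

## 5. The simulation design revisited

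The design of Bellatrach et al. (2022) has normal frequencies, so $\nu=2$. Under (H2)–(H5), the best worst-case error at a typical curve is $\exp(-\varpi\lambda_n(1+o(1)))$, with $\lambda_n$ as in Table 1. The table comes from Corollary 4.2; we report no new numerical experiment.

**Table 1.** Equivalents of $\lambda_n$ for normal frequencies

| Number of summands | Moving sums | Independent copies |
|---|---|---|
| $m=o(v_n)$ | $\log n/(m+1+2\varpi)$ | the same |
| $m\sim xv_n$, $0<x\le\sqrt2$ | $(1/x+x/2)\,u_n$ | the same |
| $\sqrt2\,v_n\le m\le\exp((\log n)^{o(1)})$ | $\sqrt2\,u_n$ | the same |
| $\log m\sim(\log n)^b$, $0<b\le1/2$ | $\sqrt{2-2b}\;u_n$ | the same |
| $\exp(\sqrt{\log n})\le m\le n^{o(1)}$ | $u_n$ | the same |
| $m\sim n^\gamma$, $0<\gamma<1$ | $\sqrt{1-\gamma}\;u_n$ | $u_n$ |

Dependence affects only the last row. The values $m=1,5,10$ of the original experiment give regressors of local dimensions $2$, $6$ and $11$, by Proposition 4.3. To isolate dependence, one should compare moving sums with independent copies of $A$ at the same $m$.

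The exponent $\lambda_n$ is nonincreasing in $m$, yet the errors reported by Bellatrach et al. (2022) fall as $m$ grows. There is no conflict. Our rates are asymptotic and concern the worst operator in a Hölder class, whereas they use $150$ curves and the single operator $5\int_0^{\pi/2}(1+|a(t)|)^{-1}dt$. For normal frequencies with mean one and variance $\sigma^2$, we have $A(t)/m\to e^{-\sigma^2t^2/2}\sin t>0$ for $0<t\le\pi/2$. By dominated convergence, their signal therefore tends to zero as $m\to\infty$.

## 6. Conclusion

Under (H1), the function $\Phi_m$ describes small balls around a typical sum of $m$ random sinusoids, from $m=1$ to the Gaussian limit. The sum stops behaving like a vector of dimension $m+1$ when $m$ reaches order $\lambda/\log\lambda$. It acquires the Gaussian exponent only when $\log m\ge\lambda^{1-o(1)}$. Under (H1)–(H5), and when $n/m\to\infty$, the same function gives the logarithmic minimax rate at typical curves, and the kNN M-estimator attains it uniformly over a range of $k$.

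Our method does not identify the term of relative order $1/\log\lambda$. It also leaves open the case $\nu\le1$, where the truncation (4) fails.
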